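\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title[Global convergence of a damped LM-method]{Global convergence of a damped Levenberg--Marquardt method under a H\"older stability estimate with arbitrary exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that a H\"older stability estimate with any positive exponent makes a smooth, formally determined inverse problem in Banach spaces globally solvable in polynomially many steps. The algorithm is the Levenberg--Marquardt method with bounded step length, applied after a small random perturbation of the data. The initial guess need not be close to the solution, and the Fr\'echet derivative may be singular at the solution and on hypersurfaces that the iterates must cross. The proof rests on a quantitative Sard theorem for H\"older stable maps whose constants are polynomial in the dimension. With one more measurement than unknowns, every algorithm needs exponentially many evaluations in the worst case.
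\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be real Banach spaces and let $U\subset X$ be open and convex. We wish to recover the parameter $x$ in
\begin{equation}\label{NOE}
F(x)=y,\quad x\in U,\ y\in Y,
\end{equation}
when the measurement operator $F$ obeys a H\"older stability estimate
\begin{equation}\label{Holder}
\|x-\widetilde x\|\le K\|F(x)-F(\widetilde x)\|^{\theta},\quad x,\widetilde x\in U.
\end{equation}
We ask whether such an estimate already yields an efficient reconstruction, without a good initial guess and however small $\theta$ is. We show that it does for smooth problems that are formally determined, meaning that $F'(x)$ is a Fredholm operator of index zero. Suppose that $F$ is of class $C^m$ with $m\theta>1$ and that an a priori bound keeps the solutions away from $\partial U$. Then, with high probability, a damped Levenberg--Marquardt method (LM-method) with randomly perturbed data reaches the noise level $\delta$ within
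\[
(nK/\delta)^{C(m,\theta)}
\]
steps, and its error is $O(\delta^\theta)$. Here, $K$ bounds the constants of the problem. The integer $n$ is the number of unknowns or, in infinite dimensions, the dimension of a subspace of $Y$ that makes up for the failure of $F'$ to be surjective. The operator and the solution are arbitrary within this class; only the algorithm is random. Theorems~\ref{thm:exact} and \ref{thm:noisy} contain the results for exact and noisy data. Theorem~\ref{thm:lower} shows that the condition on the index cannot be dropped.

The LM-method is usually analyzed under the tangential cone condition, see Hanke~\cite{Hanke} and Jin--Yang~\cite{JY}. De Hoop--Qiu--Scherzer~\cite{dHQS} proposed to start from \eqref{Holder} instead and treated the Landweber iteration, see also Mittal--Giri~\cite{MG}. The LM-method was treated in this way by Ishida--Nagayasu--Nakamura~\cite{INN} in Hilbert spaces and by Ishida--Nagayasu~\cite{IN} in Banach spaces. The latter paper, whose Bregman distance estimate implies \eqref{Holder}, is our starting point. These results are local and do not reach below $\theta=1/2$. If $F'$ is Lipschitz and $\theta>1/2$, then $(t/K)^{1/\theta}\le t\|F'(x)h\|+O(t^2)$ for unit vectors $h$, so $F'(x)$ is bounded below and there are no singular points. Local results for smaller exponents in finite dimensions are due to Ahookhosh--Arag\'on Artacho--Fleming--Vuong~\cite{AAFV}. Global convergence was obtained under Lipschitz stability by Alberti--Santacesaria~\cite{AS} and in \cite{INN}. They search a covering of the a priori set, and the size of such a covering is exponential in the dimension.

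Another line of work follows the path on which $F(x)$ runs through a segment. If $F'$ is uniformly invertible, global complexity bounds are known, see Nesterov~\cite{Nesterov}. For singular $F'$, Smale~\cite{Smale}, Hirsch--Smale~\cite{HS} and Chow--Mallet-Paret--Yorke~\cite{CMY} used Sard's theorem to show that almost every such path is a smooth curve. This gives no polynomial bound on the cost. Indeed, Hirsch--Papadimitriou--Vavasis~\cite{HPV} proved exponential lower bounds for general fixed point problems, and the constants in Yomdin's quantitative Sard theorem~\cite{Yomdin} are not polynomial in the dimension, compare Lerario--Rizzi--Tiberio~\cite{LRT}. The complexity bounds of Shub--Smale~\cite{SS} and B\"urgisser--Cucker~\cite{BC} concern complex polynomial systems in which all coefficients are random or randomly perturbed. To our knowledge, no polynomial bound was known for a fixed singular operator under \eqref{Holder}, even for polynomial maps of $\R^n$.

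The main step is Theorem~\ref{thm:Sard}, which shows that \eqref{Holder} removes the exponential loss from the quantitative Sard theorem. We borrow the approximation by Taylor polynomials on small cubes from \cite{Yomdin}, and the averaging of a condition number over homotopy paths from \cite{SS}. Our exponents are large and we do not optimize them. We do not know whether $m\theta>1$ is necessary; for $F\in C^\infty$ it is no restriction.

The plan of the paper is the following. Section~\ref{sec:geometry} proves the Sard theorem. Section~\ref{sec:LM} defines the damped LM-method and shows that it follows a random path through the singular set. Sections~\ref{sec:exact} and \ref{sec:noisy} treat exact and noisy data, and Section~\ref{sec:lower} gives the lower bounds.

\section{Geometry of H\"older stable maps}\label{sec:geometry}
Throughout the paper, we fix an integer $m\ge2$ and $\theta\in(1/m,1]$, and we put
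\[
\gamma=\frac{m\theta-1}{m-1}>0.
\]
The letter $C$ denotes positive constants that depend only on $m$ and $\theta$ and may change from line to line. We always assume $n\ge2$ and write $|\cdot|$ for the Euclidean norm. For a matrix $A$ with $n$ rows and at least $n$ columns, $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ are its singular values. We put $\pi_j(A)=\sigma_1(A)\cdots\sigma_j(A)$ and $\pi_0(A)=1$.

\subsection{Polynomial maps}
We first show that a stable polynomial map is well conditioned at most points, with respect to every polynomial weight of degree $O(n)$. The weight will later play the role of a Jacobian, which may vary by factors exponential in $n$.

\begin{lemma}\label{lem:poly}
Let $Q=[0,1]^n$ and $\eta>0$. Let $T:\R^n\to\R^n$ be a polynomial map of degree at most $m$ such that
\begin{equation}\label{poly:stab}
|v-\widetilde v|\le\eta\,(1+|T(v)-T(\widetilde v)|),\quad v,\widetilde v\in Q.
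\end{equation}
Let $W>0$ be a function such that $W^2$ is a polynomial of degree at most $D=2mn$. Then,
\[
\int_{Q\cap\{\sigma_n(T')\le1\}}W\,dv\le Cn^5\eta\int_QW\,dv.
\]
\end{lemma}
\begin{proof}
Put $A=T'$ and $P=(I+A^{\top}A)^{-1}$. Then $0<P\le I$ and $\|AP\|\le1/2$. Moreover, $\tr P\ge1/2$ wherever $\sigma_n(A)\le1$. Hence, it suffices to estimate $\int_QW\tr P$.

For each $j$, the function $z\mapsto\min_{v\in Q}(v_j+\eta|z-T(v)|)$ is $\eta$-Lipschitz on $\R^n$. By \eqref{poly:stab}, its value at $T(v)$ lies in $[v_j-\eta,v_j]$ for $v\in Q$. Mollifying it at scale one, we obtain a smooth function $g_j$ with $|\nabla g_j|\le\eta$ such that
\[
\varphi_j(v)=v_j-g_j(T(v))
\]
satisfies $|\varphi_j|\le2\eta$ on $Q$. The $j$-th unit vector equals $\nabla\varphi_j+A^{\top}(\nabla g_j)\circ T$. Taking the scalar product with the $j$-th column of $P$ gives
\begin{equation}\label{poly:1}
P_{jj}\le\sum_{i=1}^nP_{ij}\,\partial_i\varphi_j+\frac\eta2.
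\end{equation}

Now restrict all functions to a unit segment in $Q$ parallel to the $i$-th axis. By Cramer's rule, $P_{ij}$ is a quotient of polynomials of degree at most $D$. So it is constant or takes each value at most $D$ times. Since $|P_{ij}|\le1$, its total variation is at most $2D$. The function $W$ has at most $D$ intervals of monotonicity, so its total variation is at most $D\max W$. Markov's inequality $\max|(W^2)'|\le2D^2\max W^2$ shows that $W^2\ge\frac12\max W^2$ on an interval of length $1/(4D^2)$. Thus, $\max W\le6D^2\int_0^1W$. Integration by parts yields
\[
\left|\int_0^1WP_{ij}\,\partial_i\varphi_j\,dv_i\right|\le2\eta\,(2+3D)\max W\le60D^3\eta\int_0^1W\,dv_i.
\]
We integrate over the remaining variables and sum over $i$ and $j$. By \eqref{poly:1}, we obtain $\int_QW\tr P\le(60n^2D^3+n/2)\,\eta\int_QW$.
\end{proof}

\subsection{Smooth maps}
Let $N\ge n$, and let $\Omega\subset\R^n$ be a closed cube, parallel to the axes, with side length at least $1/N$.
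\begin{definition}[admissible map]
A map $f$ into $\R^n$, of class $C^m$ near $\Omega$, is called $N$-admissible if $\|f^{(i)}\|\le N$ on $\Omega$ for $1\le i\le m$, and
\[
|v-\widetilde v|\le N|f(v)-f(\widetilde v)|^\theta,\quad v,\widetilde v\in\Omega.
\]
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $f$ be $N$-admissible and $j\in\{0,n-2\}$. Let $\omega>0$ be a function on $\Omega$ such that $\log\omega$ is $N$-Lipschitz. Then, for every $\lambda>0$,
\[
\int_{\Omega\cap\{\sigma_n(f')\le\lambda\}}\pi_j(f')\,\omega\,dv\le N^C\lambda^\gamma\int_{\Omega\cap\{\sigma_n(f')\ge N^{-C}\}}\pi_j(f')\,\omega\,dv.
\]
\end{lemma}
\begin{proof}
Call $\rho$ a scale if it is the side length of a dyadic subcube of $\Omega$ and $\rho\le1/(N\sqrt n)$. For a scale $\rho$, put
\[
\lambda_\rho=nN(\sqrt n\rho)^{m-1},\qquad W_\rho(A)=\bigl(\tr_j(A^{\top}A+\lambda_\rho^2I)\bigr)^{1/2}.
\]
Here, $\tr_j$ is the $j$-th elementary symmetric function of the eigenvalues, which is the sum of the principal minors of order $j$, and $\tr_0=1$. Note that $\pi_j\le W_\rho$ and that $W_\rho$ is nondecreasing in $\rho$.

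Let $Q=v_Q+\rho[0,1]^n$ be a dyadic subcube, and let $T$ be the Taylor polynomial of $f$ of degree $m-1$ at $v_Q$. On $Q$, we have
\[
\|f'-T'\|\le\lambda_\rho/n,\qquad|f-T|\le\lambda_\rho\rho.
\]
Hence, replacing $f'$ by $T'$ changes each number $(\sigma_i^2+\lambda_\rho^2)^{1/2}$ by a factor of at most $1+1/n$. It therefore changes $W_\rho$ by a factor of at most $e$. With $a=2n\lambda_\rho\rho$, admissibility gives
\[
|v-\widetilde v|\le N(a+|T(v)-T(\widetilde v)|)^\theta\le Na^\theta\left(1+\frac{|T(v)-T(\widetilde v)|}{a}\right),\quad v,\widetilde v\in Q.
\]
Thus, $\widehat T(v)=T(v_Q+\rho v)/a$ satisfies \eqref{poly:stab} with $\eta=Na^\theta/\rho\le N^C\rho^{m\theta-1}$. If $\sigma_n(f')\le n\lambda_\rho$, then $\sigma_n(T')\le2n\lambda_\rho$, that is, $\sigma_n(\widehat T')\le1$ at the corresponding point. Finally, $W_\rho(T')^2$ is a positive polynomial of degree at most $2mn$, and $\omega$ varies on $Q$ by a factor of at most $e$. We apply Lemma~\ref{lem:poly} and sum over $Q$. This gives a constant $C'=C'(m,\theta)$ such that
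\begin{equation}\label{smooth:1}
\int_{\Omega\cap\{\sigma_n(f')\le n\lambda_\rho\}}W_\rho(f')\,\omega\le N^{C'}\rho^{m\theta-1}\int_\Omega W_\rho(f')\,\omega.
\end{equation}

Let $\rho_0$ be the largest scale with $N^{C'}\rho_0^{m\theta-1}\le1/2$, and put $\lambda_0=\lambda_{\rho_0}$. Then $\lambda_0\ge N^{-C}$. Where $\sigma_n>n\lambda_0$, we have $W_{\rho_0}^2\le\binom nj(1+n^{-2})^n\pi_j^2\le n^2\pi_j^2$. Hence, \eqref{smooth:1} implies
\begin{equation}\label{smooth:2}
\int_\Omega W_{\rho_0}(f')\,\omega\le2n\int_{\Omega\cap\{\sigma_n(f')>n\lambda_0\}}\pi_j(f')\,\omega.
\end{equation}
If $\lambda>\lambda_0$, the assertion follows from \eqref{smooth:2} and $\lambda^\gamma\ge N^{-C}$. Otherwise, let $\rho\le\rho_0$ be the smallest scale with $\lambda\le\lambda_\rho$. Then $\rho^{m-1}\le\lambda_\rho<2^{m-1}\lambda$, so $\rho^{m\theta-1}\le C\lambda^\gamma$. The assertion now follows from \eqref{smooth:1}, \eqref{smooth:2} and $\pi_j\le W_\rho\le W_{\rho_0}$.
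\end{proof}

\subsection{Near-critical values}
Let $\nu>0$ be a probability density on $\R^n$ such that $\log\nu$ is $N$-Lipschitz. We use the same letter for the corresponding measure.

\begin{corollary}\label{cor:slice}
If $f$ is $N$-admissible and $Z=\{v\in\Omega\mid\sigma_n(f'(v))\le\lambda\}$, then
\[
\int_Z\pi_{n-2}(f'(v))\,\nu(f(v))\,dv\le N^C\lambda^\gamma\quad\text{and}\quad\nu(f(Z))\le N^C\lambda^\gamma.
\]
\end{corollary}
\begin{proof}
We apply Lemma~\ref{lem:smooth} with $j=n-2$, $\omega=\nu\circ f$, and $N^2$ in place of $N$. On the domain of the resulting right-hand side, $\pi_{n-2}(f')\le N^C|\det f'|$. Since $f$ is injective, the area formula gives $\int_\Omega|\det f'|\,\nu\circ f\le1$. This proves the first estimate. The second follows from the first by the area formula and $|\det f'|\le N^2\pi_{n-2}(f')$.
\end{proof}

Along a path, $\sigma_n(f')$ may well vanish. The next theorem shows that, for most right-hand sides, the derivative with respect to the unknown and the path parameter together stays well conditioned on the entire path.

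\begin{theorem}\label{thm:Sard}
Let $I$ be a compact interval with $1/N\le|I|\le1$. Let $H$ be a $C^2$ map from a neighborhood of $\Omega\times I$ to $\R^n$ with $\|H'\|,\|H''\|\le N$ on $\Omega\times I$. Suppose that $H(\cdot,t)$ is $N$-admissible for every $t\in I$. Put
\[
\Sigma_\lambda=\{(v,t)\in\Omega\times I\mid\sigma_n(H'(v,t))\le\lambda\},\qquad\mathcal B_\lambda=H(\Sigma_\lambda)\cap\bigcap_{t\in I}H(\Omega,t).
\]
Then, $\nu(\mathcal B_\lambda)\le N^C\lambda^\gamma$ for $0<\lambda\le1$.
\end{theorem}
\begin{proof}
The set $\mathcal B_\lambda$ is compact. Let $\xi\in\mathcal B_\lambda$. For each $t\in I$, there is a unique $v(t)\in\Omega$ with $H(v(t),t)=\xi$, and $|v(t)-v(\widetilde t)|\le N(N|t-\widetilde t|)^\theta$. So the graph of $v$ is connected, has diameter at least $1/N$, and contains a point of $\Sigma_\lambda$. The part of the graph within distance $\lambda/(2N)$ of this point lies in $\Sigma_{2\lambda}$. The distance to the point takes all values in $[0,\lambda/(2N)]$ on this part. Hence, the one-dimensional Hausdorff measure of $H^{-1}(\xi)\cap\Sigma_{2\lambda}$ is at least $\lambda/(2N)$. By the coarea formula,
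\begin{equation}\label{Sard:1}
\frac{\lambda}{2N}\,\nu(\mathcal B_\lambda)\le\int_{\Sigma_{2\lambda}}\pi_n(H')\,\nu(H(v,t))\,dv\,dt.
\end{equation}
Put $A=\partial_vH$. The matrix $H'H'^{\top}-AA^{\top}$ is positive semidefinite of rank at most one. Eigenvalue interlacing gives $\sigma_n(A)\le\sigma_n(H')$ and $\sigma_{i+1}(H')\le\sigma_i(A)$ for $i<n$. On $\Sigma_{2\lambda}$, we therefore have
\[
\sigma_n(A)\le2\lambda,\qquad\pi_n(H')\le\sigma_1(H')\,\pi_{n-2}(A)\,\sigma_n(H')\le2N\lambda\,\pi_{n-2}(A).
\]
Applying Corollary~\ref{cor:slice} to $H(\cdot,t)$ for each $t$, we see that the right-hand side of \eqref{Sard:1} is at most $N^C\lambda^{1+\gamma}$.
\end{proof}

\section{Damped LM-method}\label{sec:LM}
We now return to \eqref{NOE}. We write $B(x,\rho)$ for open balls, and call $x\in U$ regular if $F'(x)$ is invertible. The method has two parameters $\mu,s\in(0,1)$ and starts from a regular point $x_0$.

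Let a regular point $x_k$ be given, and put $r_k=y-F(x_k)$. If $r_k=0$, we set $x_{k+1}=x_k$. Otherwise, we take $h_k\in X$ with
\begin{equation}\label{mu}
\|r_k-F'(x_k)h_k\|\le\mu\|r_k\|
\end{equation}
and set
\begin{equation}\label{LM}
x_{k+1}=x_k+t_kh_k+g_k,\qquad t_k=\min\{1,s/\|h_k\|\}.
\end{equation}
Here, $g_k=0$ if $x_k+t_kh_k$ is regular. If it is not, $g_k$ is any vector with $\|g_k\|\le s^2$ for which $x_{k+1}$ is regular. Such a vector exists, see Remark~\ref{rmk:regular}. Our results hold for all choices of $h_k$ and $g_k$ allowed by these rules, in arbitrary Banach spaces.

The LM-step of \cite{IN} is one such choice. Let $X$ be $p$-convex and smooth, let $Y$ be smooth, and let $q>1$. Denote by $D_p$ the Bregman distance of $\frac1p\|\cdot\|^p$, and let $h(\alpha)$ minimize
\[
\frac1q\|r_k-F'(x_k)h\|^q+\alpha D_p(x_k+h,x_k).
\]
By a lemma of Jin, in the form stated in \cite[Lemma~3.4]{IN}, the minimizer is unique and $\psi(\alpha)=\|r_k-F'(x_k)h(\alpha)\|$ is continuous on $(0,\infty)$. Comparison with $h=0$ shows that $h(\alpha)\to0$, and so $\psi(\alpha)\to\|r_k\|$, as $\alpha\to\infty$. Comparison with $h=F'(x_k)^{-1}r_k$ shows that $\psi(\alpha)\to0$ as $\alpha\to0$. Hence, Hanke's rule $\psi(\alpha_k)=\mu\|r_k\|$ has a solution, and $h_k=h(\alpha_k)$ satisfies \eqref{mu}. Our $\mu$ will be small, so that this step is an accurate inexact Newton step.

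\subsection{Assumptions}
Let $K\ge2$. The first assumption concerns the operator. The second concerns the initial guess $x_0\in U$ and reference data $\overline y\in Y$.

\begin{assumption}\label{asm:op}\mbox{}
\begin{enumerate}
\item $F\in C^m(U;Y)$, and $\|F^{(j)}(x)\|\le K$ for $x\in U$ and $1\le j\le m$.
\item The stability estimate \eqref{Holder} holds.
\item $F'(x)$ is a Fredholm operator of index zero for every $x\in U$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asm:x0}
Put $w_t=F(x_0)+t(\overline y-F(x_0))$, and let $\Gamma$ be the set of all $x\in U$ with $F(x)=w_t$ for some $t\in[0,1]$.
\begin{enumerate}
\item $\|\overline y-F(x_0)\|\le K$, and $B(x,1/K)\subset U$ for every $x\in\Gamma$.
\item $E\subset Y$ is a subspace of dimension $n$, and for every $x\in\Gamma$ there is $R\in\mathcal L(X,E)$ such that $F'(x)+R$ is invertible and
\begin{equation}\label{R}
\|R\|\le K,\qquad\|(F'(x)+R)^{-1}\|\le K.
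\end{equation}
\item $x_0$ is regular and $\|F'(x_0)^{-1}\|\le K$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rmk:asm}
Assumption~\ref{asm:x0} does not ask $x_0$ to be close to a solution. Condition (a) is the usual a priori bound of continuation methods. For example, suppose that $F$ is defined on $X$, that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, and that Assumption~\ref{asm:op} holds on each ball with some $K$. Then (a) holds for every $x_0$ and $\overline y$ with a large ball $U$ and a large $K$.

Condition (b) serves to define $n$. By Lemma~\ref{lem:tube} below, $\Gamma$ is compact. Near each point of $\Gamma$, a single finite-rank $R$ makes $F'+R$ invertible, so (b) always holds for some $E$ and $K$. If $X=Y=\R^n$, we take $E=Y$ and $R=I-F'(x)$. If $X=Y$, $F=I+\Phi$, and a projection $\Pi$ onto $E$ satisfies $\|(I-\Pi)\Phi'(x)\|\le1/2$, we take $R=-\Pi\Phi'(x)$. Condition (c) can be arranged by a random perturbation of $x_0$, see Remark~\ref{rmk:regular}.
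\end{remark}

\begin{remark}
The map $(x_1^3,\dots,x_n^3)$ satisfies Assumption~\ref{asm:op} on the unit ball with $\theta=1/3$ and $K$ polynomial in $n$. Its singular set cuts the ball into $2^n$ cells, so paths cannot avoid it. Further examples arise by composition, under which the exponents multiply. Moreover, every injective real analytic map of $\R^n$ to itself satisfies Assumption~\ref{asm:op} on each ball for some $\theta$, $m$ and $K$. This follows from the \L ojasiewicz inequality, see C\^arstea~\cite[Theorem~3.1]{Carstea}, which gives no control on the size of $\theta$.
\end{remark}

By John's theorem, we can identify $E$ with $\R^n$ so that $\|v\|\le|v|\le\sqrt n\|v\|$. For a large parameter $N$, we let $\xi$ be a random vector in $E$ with density
\begin{equation}\label{nu}
\nu(v)=\mathrm{const}\cdot e^{-N\|v\|}.
\end{equation}
Then $\log\nu$ is $N$-Lipschitz with respect to $|\cdot|$. By scaling, $e^{N\|\xi\|/2}$ has expectation $2^n$. Hence, for $N\ge(nK)^C$,
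\begin{equation}\label{tail}
\mathbb P\bigl(\|\xi\|>N^{-1/2}\bigr)\le2^ne^{-\sqrt N/2}\le\frac1{2N}.
\end{equation}
We also fix the cube $\Omega=[-a,a]^n\subset E$ with $a=1/(16\sqrt nK^3)$.

\subsection{Preliminary estimates}
Assumption~\ref{asm:op} is in force throughout this subsection. For $x\in U$, $u\in Y$ and $\Lambda>0$, we consider representations of a vector $z\in Y$ of the form
\begin{equation}\label{rep}
z=F'(x)h-cu,\qquad h\in X,\ c\in\R,\quad\|h\|+|c|\le\Lambda\|z\|.
\end{equation}
We start with a Lyapunov--Schmidt reduction.

\begin{lemma}\label{lem:chart}
Suppose that $B(x_*,1/K)\subset U$ and that $R\in\mathcal L(X,E)$ satisfies \eqref{R} at $x_*$. Put
\[
\Psi(x)=F(x)+R(x-x_*),\quad B_*=B\Bigl(x_*,\frac1{2K^2}\Bigr),\quad V=B\Bigl(F(x_*),\frac1{4K^3}\Bigr).
\]
\begin{enumerate}
\item $\Psi$ is injective on $B_*$ and has an inverse $S:V\to B_*$ of class $C^m$. We have $\|S'\|\le2K$ and $\|S^{(j)}\|\le K^C$ for $1\le j\le m$.
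\item $F(S(z))-z\in E$ and $\|z-\widetilde z\|\le2K^2\|F(S(z))-F(S(\widetilde z))\|^\theta$ for $z,\widetilde z\in V$.
\item Let $x\in B_*$ and $u\in Y$. If every $z\in E$ has a representation \eqref{rep}, then every $z\in Y$ has one with $\Lambda'=2K+2K^2\Lambda$ in place of $\Lambda$. If in addition $u=0$, then $x$ is regular and $\|F'(x)^{-1}\|\le\Lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $B_*$, we have $\|\Psi'(x)-\Psi'(x_*)\|\le1/(2K)$, and hence $\|\Psi'(x)^{-1}\|\le2K$. The map
\begin{equation}\label{frozen}
x\mapsto x-\Psi'(x_*)^{-1}(\Psi(x)-z)
\end{equation}
is $\frac12$-Lipschitz on $B_*$, which gives injectivity. For $z\in V$, it moves $x_*$ by less than $1/(4K^2)$, so it has a fixed point $S(z)\in B_*$. The rest of (a) follows from the inverse function theorem and repeated differentiation of $S'=\Psi'(S)^{-1}$.

Part (b) follows from $F(S(z))=z-R(S(z)-x_*)$, from $\|\Psi'\|\le2K$ and from \eqref{Holder}. For (c), write $z=F'(x)h_1+Rh_1$ with $h_1=\Psi'(x)^{-1}z$, and represent $Rh_1\in E$ by \eqref{rep}. If $u=0$, then $F'(x)$ is surjective, and so it is invertible because its index is zero.
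\end{proof}

Note that Lemma~\ref{lem:chart} applies at every $x_*\in U$ with a suitable finite-dimensional $E$ and a larger $K$.

\begin{lemma}\label{lem:tube}
Suppose that Assumption~\ref{asm:x0}~(a) holds. Then, $F(U)$ contains every $z\in Y$ with $\|z-w_t\|\le(2K^2)^{-1/\theta}$ for some $t\in[0,1]$.
\end{lemma}
\begin{proof}
At any $x_*\in U$, the map $F\circ S$ is continuous and injective, and $F\circ S-I$ has bounded finite-dimensional range. By Schauder's invariance of domain theorem, an injective compact perturbation of the identity is open. Hence, $F(U)$ is open.

Consider a segment in $Y$ that starts in $F(U)$ and whose preimage lies in a set $U_0\subset U$ that is closed in $X$. Its intersection with $F(U)$ is relatively open. It is also closed, since \eqref{Holder} makes the preimages of a convergent sequence a Cauchy sequence. So the segment lies in $F(U)$. We apply this first to the segment $\{w_t\}$ with $U_0=\{x\mid B(x,1/K)\subset U\}$. We then apply it to the segment from $w_t$ to $z$, with $U_0$ the closed ball of radius $1/(2K)$ around $F^{-1}(w_t)$.
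\end{proof}

\begin{lemma}\label{lem:regular}
In the setting of Lemma~\ref{lem:chart}, let $N\ge(nK)^C$. With probability at least $1-1/N$, the point $x=S(F(x_*)+\xi)$ is defined and regular, and
\[
\|x-x_*\|\le2KN^{-1/2},\qquad\|F'(x)^{-1}\|\le N^C.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chart}~(a) and (b), $f(v)=F(S(F(x_*)+v))-F(x_*)$ is an $N$-admissible map from $\Omega$ to $E$. We apply \eqref{tail} and Lemma~\ref{lem:smooth} with $j=0$ and $\omega=\nu$. With probability at least $1-1/N$, we have $\|\xi\|\le N^{-1/2}$, hence $\xi\in\Omega$, and $\sigma_n(f'(\xi))\ge N^{-C}$. Since $f'(\xi)$ is the restriction of $F'(x)S'$ to $E$, Lemma~\ref{lem:chart}~(c) applies with $u=0$ and $\Lambda=N^C$.
\end{proof}

\begin{remark}\label{rmk:regular}
Letting $N\to\infty$, we see that regular points are dense in $U$. This provides the vector $g_k$ in \eqref{LM}.

The lemma also removes Assumption~\ref{asm:x0}~(c). Suppose that only (a) and (b) hold, and replace $x_0$ by the random point of Lemma~\ref{lem:regular} with $x_*=x_0$ and a parameter $N_0\ge(nK)^C$. On the event of the lemma, each $w_t$ moves by at most $2K^2N_0^{-1/2}$. By \eqref{Holder} and Lemma~\ref{lem:tube}, every point of the new set $\Gamma$ is then within $1/(2K^2)$ of the old one. So (a) and (b) persist with $2K$, and all of Assumption~\ref{asm:x0} holds with $N_0^C$ in place of $K$. It is enough to compute the new point to accuracy $N_0^{-C}$, which takes $C\log N_0$ iterations of \eqref{frozen}.
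\end{remark}

The next definition describes the paths that the method can follow.

\begin{definition}[accessible data]\label{def:acc}
Let $\Lambda\ge2K$, $y\in Y$ and $u=y-F(x_0)$. We call $y$ $\Lambda$-accessible if $\|u\|\le\Lambda$ and, for each $t\in[0,1]$, there is a point $x(t)$ such that
\[
F(x(t))=F(x_0)+tu,\qquad B(x(t),1/\Lambda)\subset U,
\]
and every $z\in Y$ has a representation \eqref{rep} with $x=x(t)$.
\end{definition}

This property is preserved when $\Lambda$ increases. It allows $F'(x(t))$ to be singular.

\begin{lemma}\label{lem:acc}
Suppose that Assumption~\ref{asm:x0} holds and $N\ge(nK)^C$. With probability at least $1-1/N$, we have $\|\xi\|\le N^{-1/2}$, the data $y=\overline y+\xi$ are $N^C$-accessible, and $x(1)$ is regular with $\|F'(x(1))^{-1}\|\le N^C$.
\end{lemma}
\begin{proof}
Choose an integer $J\le(nK)^C$ such that $d=1/J$ satisfies
\begin{equation}\label{acc:d}
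\sqrt n\,\bigl(d+K^2(2Kd)^\theta\bigr)\le a.
\end{equation}
In particular, $Kd\le a$ and $d\le(2K^2)^{-1/\theta}$. We take $N\ge J^2$ and work on the event $\|\xi\|\le N^{-1/2}\le d$. Then $\|u\|\le2K$. Since $F(x_0)+tu=w_t+t\xi$, the points $x(t)$ exist by Lemma~\ref{lem:tube}. For $0\le i<J$, put $I_i=[id,(i+1)d]$ and $x_i^*=F^{-1}(w_{id})\in\Gamma$. By \eqref{Holder} and \eqref{acc:d},
\begin{equation}\label{acc:close}
\|x(t)-x_i^*\|\le K(2Kd)^\theta<\frac1{2K^2},\quad t\in I_i.
\end{equation}
Hence, $B(x(t),1/(2K))\subset U$. For $t\in I_0$, Assumption~\ref{asm:x0}~(c) and \eqref{acc:close} give $\|F'(x(t))^{-1}\|\le2K$, so \eqref{rep} holds with $c=0$.

Let $i\ge1$, and apply Lemma~\ref{lem:chart} at $x_i^*$. For $(v,t)\in\Omega\times I_i$, we have $\|w_t+v-w_{id}\|\le Kd+\sqrt na<1/(4K^3)$. So we can define
\begin{equation}\label{acc:H}
H(v,t)=\frac1t\bigl(F(S(w_t+v))-w_t\bigr)\in E.
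\end{equation}
This map does not depend on $\xi$. Since $d\le t\le1$, Lemma~\ref{lem:chart}~(a) and (b) show that it satisfies the hypotheses of Theorem~\ref{thm:Sard} when $N\ge(nK)^C$. Put
\[
v(t)=\Psi(x(t))-w_t=t\xi+R(x(t)-x_i^*)\in E.
\]
By \eqref{acc:d} and \eqref{acc:close}, we have $v(t)\in\Omega$ and $x(t)\in B_*$. Therefore, $S(w_t+v(t))=x(t)$ and $H(v(t),t)=\xi$ for all $t\in I_i$.

We apply Theorem~\ref{thm:Sard} for each $i\ge1$, and Corollary~\ref{cor:slice} to $H(\cdot,1)$ for $i=J-1$. Outside an event of probability at most $JN^C\lambda^\gamma$, we obtain
\begin{equation}\label{acc:sigma}
\sigma_n(H'(v(t),t))>\lambda\quad(t\in I_i,\ i\ge1),\qquad\sigma_n(\partial_vH(v(1),1))>\lambda.
\end{equation}
We take for $\lambda$ a fixed negative power of $N$ that makes this probability at most $1/(2N)$. Together with \eqref{tail}, the excluded events have probability at most $1/N$.

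Finally, we multiply \eqref{acc:H} by $t$ and differentiate at $(v(t),t)$ in a direction $(\dot v,c)\in E\times\R$. With $\overline u=\overline y-F(x_0)=u-\xi$, this gives
\[
tH'(v(t),t)(\dot v,c)=F'(x(t))h-cu,\qquad h=S'(w_t+v(t))(\dot v+c\overline u).
\]
By \eqref{acc:sigma}, every $z\in E$ thus has a representation \eqref{rep} with $\Lambda=N^C$. At $t=1$, we can take $c=0$. Lemma~\ref{lem:chart}~(c) completes the proof.
\end{proof}

Near a singular point, the step $h_k$ can be arbitrarily long. We next show that its direction is nevertheless under control. In particular, the injectivity of $F$ prevents it from reversing when the singular set is crossed.

\begin{lemma}\label{lem:orient}
Let $y$ be $\Lambda$-accessible with $\|u\|\ge1/\Lambda$. Put $\kappa=\Lambda^{-9}$, and let $x_*=x(t)$ for some $t\in[0,1]$. Then, there is $\ell\in X^*$ with $\|\ell\|=1$ and the following property. If $\|x-x_*\|<\kappa$, $\|u'-u\|<\kappa$, and $F'(x)h=bu'$ with $b>0$, then $\ell(h)\ge\|h\|/2$.
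\end{lemma}
\begin{proof}
The operator $(h,c)\mapsto F'(x_*)h-cu$ is surjective and Fredholm of index one. Since $u\ne0$, its kernel is spanned by a pair $(h_*,c_*)$ with $\|h_*\|=1$, and $|c_*|\le\Lambda^2$. Choose $\ell\in X^*$ with $\ell(h_*)=\|\ell\|=1$. We equip $X\times\R$ and $Y\times\R$ with the sum norms and put
\[
\mathcal M_{x,u'}(h,c)=(F'(x)h-cu',\ \ell(h)).
\]
The operator $\mathcal M_{x_*,u}$ is injective. To solve $\mathcal M_{x_*,u}(h,c)=(z,\beta)$, take $(h_1,c_1)$ from \eqref{rep} and add $(\beta-\ell(h_1))(h_*,c_*)$. This shows $\|\mathcal M_{x_*,u}^{-1}\|\le2\Lambda^3$. On the convex set $\mathcal O=B(x_*,\kappa)\times B(u,\kappa)$, we have $\|\mathcal M_{x,u'}-\mathcal M_{x_*,u}\|\le\Lambda\kappa$. Since $\Lambda\ge4$, the operator $\mathcal M_{x,u'}$ is invertible there, and
\[
\|\mathcal M_{x,u'}^{-1}-\mathcal M_{x_*,u}^{-1}\|\le8\Lambda^7\kappa\le1.
\]
Hence, $(h_{x,u'},c_{x,u'})=\mathcal M_{x,u'}^{-1}(0,1)$ satisfies $\|h_{x,u'}\|\le2$. If $F'(x)h=bu'$, then $(h,b)=\ell(h)(h_{x,u'},c_{x,u'})$. Thus,
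\begin{equation}\label{orient:1}
|\ell(h)|\ge\|h\|/2,\qquad b=\ell(h)\,c_{x,u'}.
\end{equation}

We claim that $c_{x,u'}$ does not take both signs on $\mathcal O$. Let $\mathcal K\subset\mathcal O$ be a compact segment. For $(x,u')\in\mathcal K$, we solve
\[
\frac{d}{d\beta}(\widehat x,\widehat t\,)=\mathcal M_{\widehat x,u'}^{-1}(0,1),\qquad(\widehat x,\widehat t\,)|_{\beta=0}=(x,0).
\]
The right-hand side is bounded and Lipschitz on $\mathcal O$. So the solution exists and is continuous on $\mathcal K\times[0,\beta_0]$ for some $\beta_0>0$. It satisfies $F(\widehat x)=F(x)+\widehat tu'$ and $\ell(\widehat x)=\ell(x)+\beta$. For $\beta>0$, we have $\widehat x\ne x$, and hence $\widehat t\ne0$ because $F$ is injective. Therefore, $\widehat t$ has one sign on the connected set $\mathcal K\times(0,\beta_0]$. The claim follows from $c_{x,u'}=\lim_{\beta\downarrow0}\widehat t/\beta$.

By the claim and \eqref{orient:1}, either $\ell$ or $-\ell$ has the required property.
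\end{proof}

The last lemma is the key estimate for the iteration. The errors made in successive steps add up in the data space without being amplified, and \eqref{Holder} converts distance traveled in $X$ into a decrease of the residual.

\begin{lemma}\label{lem:track}
Let $x_0$ be regular, let $y$ be $\Lambda$-accessible, and let $\mu,s\le\Lambda^{-C}$. Then, the iteration \eqref{LM} is well-defined up to an index $k\le\Lambda^C/s$ with $\|r_k\|\le1/\Lambda$.
\end{lemma}
\begin{proof}
We may assume $\|u\|=\|r_0\|>1/\Lambda$. With $\kappa=\Lambda^{-9}$, put
\[
\Delta=\Bigl(\frac{\kappa}{32K}\Bigr)^{1/\theta},\quad L=\Bigl\lceil\frac{6\Lambda}{\Delta}\Bigr\rceil,\quad M=\Bigl\lfloor\frac{\kappa}{4s}\Bigr\rfloor,\quad\eta=2\mu\Lambda+6KLMs^2.
\]
We have $L\le\Lambda^C$ and $\eta\le2\mu\Lambda+2KLs$. So the condition on $\mu$ and $s$ ensures
\begin{equation}\label{track:small}
s\le\frac\kappa8,\qquad\mu\le\frac12,\qquad\eta\le\min\Bigl\{\frac\Delta2,\frac{\kappa}{8\Lambda^2}\Bigr\}.
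\end{equation}

Suppose that $k\le LM$, that $x_0,\dots,x_k$ are defined, and that $\|r_j\|>1/\Lambda$ for $j\le k$. By \eqref{mu}, $\|h_j\|\ge\|r_j\|/(2K)>\Lambda^{-2}>s$. Hence, $t_j<1$ and $\|t_jh_j\|=s$. Put $\beta_j=t_j\|r_j\|$. For $j<k$, Taylor's formula, \eqref{mu} and $\|x_{j+1}-x_j\|\le2s$ give
\begin{equation}\label{track:rec}
r_{j+1}=(1-t_j)r_j+\zeta_j,\qquad\|\zeta_j\|\le\mu\beta_j+3Ks^2.
\end{equation}
Thus, $\|r_{j+1}\|\le\|r_j\|-\beta_j/2+3Ks^2$. Summing over $j$, we obtain
\begin{equation}\label{track:sum}
\sum_{j<k}\beta_j\le2\Lambda+6Kks^2<3\Lambda,\qquad\sum_{j<k}\|\zeta_j\|\le\eta.
\end{equation}
Put $b_k=\prod_{j<k}(1-t_j)\in(0,1]$. By \eqref{track:rec} and \eqref{track:sum}, $\|r_k-b_ku\|\le\eta$. Since $F(x(1-b_k))=y-b_ku$, the estimate \eqref{Holder} yields
\begin{equation}\label{track:x}
\|x_k-x(1-b_k)\|\le K\eta^\theta\le\kappa/32.
\end{equation}
In particular, $x_k+t_kh_k\in U$, so $x_{k+1}$ is defined. Moreover, $b_k\Lambda\ge\|r_k\|-\eta\ge\|r_k\|/2$. Therefore, $u_k=F'(x_k)h_k/b_k$ satisfies
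\begin{equation}\label{track:u}
\|u_k-u\|\le\frac{\eta+\mu\|r_k\|}{b_k}\le2\Lambda^2\eta+2\Lambda\mu\le3\Lambda^2\eta<\kappa.
\end{equation}

Now assume for contradiction that $\|r_k\|>1/\Lambda$ for all $k\le LM$. Fix $k\in\{0,M,\dots,(L-1)M\}$, and take $\ell$ from Lemma~\ref{lem:orient} at $x_*=x(1-b_k)$. For $k\le j<k+M$, \eqref{track:x} gives $\|x_j-x_*\|\le\kappa/32+2Ms<\kappa$. Since $F'(x_j)h_j=b_ju_j$, the lemma and \eqref{track:u} imply
\[
\ell(x_{j+1}-x_j)\ge s/2-s^2\ge s/4.
\]
Consequently, $\|x_{k+M}-x_k\|\ge Ms/4\ge\kappa/32$. By \eqref{Holder}, \eqref{track:rec} and \eqref{track:sum},
\[
\Delta\le\|r_{k+M}-r_k\|\le\sum_{j=k}^{k+M-1}\beta_j+\eta.
\]
By \eqref{track:small}, each of the $L$ blocks contributes at least $\Delta/2$ to $\sum_j\beta_j$. The total is at least $3\Lambda$, which contradicts \eqref{track:sum}. Since $LM\le\Lambda^C/s$, the proof is complete.
\end{proof}

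\section{Convergence Analysis for Exact Data}\label{sec:exact}
We now prove global convergence for most data in a small neighborhood of any given $\overline y$. In the terminology of Spielman--Teng~\cite{ST}, this is a smoothed complexity bound in which only the right-hand side is perturbed.

\begin{theorem}\label{thm:exact}
There are constants $C_0$ and $C_1$, depending only on $m$ and $\theta$, with the following property. Suppose that Assumptions~\ref{asm:op} and \ref{asm:x0} hold. Let $N\ge(nK)^{C_0}$ and $y=\overline y+\xi$, where $\xi$ has the density \eqref{nu}. Then, with probability at least $1-1/N$, the following statements hold.
\begin{enumerate}
\item $\|\xi\|\le N^{-1/2}$, and \eqref{NOE} has a unique solution $x^\dagger\in U$.
\item For all $\mu,s\in(0,N^{-C_1}]$, the iterates \eqref{LM} are well-defined for every $k$. For $k\ge k_0=\lceil N^{C_1}/s\rceil$, they satisfy
\begin{equation}\label{eq:exact}
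\|y-F(x_k)\|\le2^{-(k-k_0)},\qquad\|x_k-x^\dagger\|\le K2^{-\theta(k-k_0)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
With $s=N^{-C_1}$, a residual $\varepsilon\in(0,1)$ is reached within $N^C+\log_2(1/\varepsilon)$ steps. Neither the exponent $C$ nor the final rate depends on $n$, $K$ or the spaces.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We work on the event of Lemma~\ref{lem:acc}. Then (a) holds with $x^\dagger=x(1)$. Moreover, for some $\Lambda\le N^C$, the data $y$ are $\Lambda$-accessible and $\|F'(x^\dagger)^{-1}\|\le\Lambda$. Put
\[
\epsilon=\min\bigl\{(4K^2\Lambda)^{-1/\theta},\ (32K\Lambda^2)^{-1}\bigr\}.
\]
Since $\Lambda\le1/\epsilon\le N^C$, Lemma~\ref{lem:track} applies with $1/\epsilon$ in place of $\Lambda$ if $C_1$ is large. It gives an index $k_1\le N^C/s$ with $\|r_{k_1}\|\le\epsilon$. We may also assume $\mu\le1/4$.

All points of $B^\dagger=B(x^\dagger,1/(2K\Lambda))\subset U$ are regular, with $\|F'(x)^{-1}\|\le2\Lambda$. Suppose that $0<\|r_k\|\le\epsilon$. By \eqref{Holder} and \eqref{mu},
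\[
\|x_k-x^\dagger\|\le\frac1{4K\Lambda},\qquad\|h_k\|\le4\Lambda\|r_k\|\le\frac1{8K\Lambda}.
\]
Hence, $x_k+t_kh_k\in B^\dagger$ and $g_k=0$. Taylor's formula gives
\begin{equation}\label{exact:1}
\|r_{k+1}\|\le(1-t_k+\mu t_k)\|r_k\|+8K\Lambda^2t_k^2\|r_k\|^2\le\Bigl(1-\frac{t_k}2\Bigr)\|r_k\|.
\end{equation}
By induction, the iteration is defined for all $k$, and \eqref{exact:1} holds for every $k\ge k_1$ with $r_k\ne0$.

If $t_k<1$, then $t_k\|r_k\|=s\|r_k\|/\|h_k\|\ge s/(4\Lambda)$, so the residual drops by at least $s/(8\Lambda)$. This can happen for at most $8\Lambda\epsilon/s\le1/s$ indices $k\ge k_1$. Every other step at least halves the residual. We choose $C_1$ so large that $k_0\ge k_1+1/s$. This gives the first estimate in \eqref{eq:exact}, and \eqref{Holder} gives the second.
\end{proof}

\section{Convergence Analysis for Noisy Data}\label{sec:noisy}
We next allow an arbitrary solution $x^\dagger\in U$, which may be a singular point of $F$, and arbitrary data $y^\delta$ with
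\begin{equation}\label{noise}
\|y^\delta-F(x^\dagger)\|\le\delta,\qquad0<\delta\le1.
\end{equation}
The algorithm draws $\xi$ once and runs \eqref{LM} with $y=y^\delta+\xi$. We denote the iterates by $x_k^\delta$. Following Morozov's discrepancy principle, we fix $\tau>1$ and stop at the first index $k_*$ with
\begin{equation}\label{MDP}
\|y^\delta-F(x_{k_*}^\delta)\|\le\tau\delta.
\end{equation}

\begin{theorem}\label{thm:noisy}
Suppose that Assumption~\ref{asm:op}, Assumption~\ref{asm:x0} with $\overline y=y^\delta$, and \eqref{noise} hold. With $C_0$ and $C_1$ from Theorem~\ref{thm:exact}, let
\[
N\ge\max\{(nK)^{C_0},4\delta^{-2}\},\qquad\mu=s=N^{-C_1}.
\]
Then, with probability at least $1-1/N$, the iterates $x_k^\delta$ are well-defined, and
\[
k_*\le N^{2C_1}+\log_2N+2,\qquad\|x_{k_*}^\delta-x^\dagger\|\le K(\tau+1)^\theta\delta^\theta.
\]
For the smallest such $N$, we have $k_*\le(nK/\delta)^C$.
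\end{theorem}

\begin{remark}
The theorem also covers arbitrary exact data, with $\delta$ as the tolerance. By Remark~\ref{rmk:regular}, a bound of the same form holds without Assumption~\ref{asm:x0}~(c) after a random perturbation of $x_0$. Success can be checked by \eqref{MDP}, so independent repetitions make the failure probability exponentially small. The order $\delta^\theta$ cannot be improved in general, as $F(x)=(x_1^3,\dots,x_n^3)$ shows at $x^\dagger=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
On the event of Theorem~\ref{thm:exact}, the index $k=k_0+\lceil\log_2N\rceil$ satisfies
\[
\|y^\delta-F(x_k^\delta)\|\le\|\xi\|+N^{-1}\le2N^{-1/2}\le\delta.
\]
Hence, $k_*\le k$. The error estimate follows from \eqref{Holder}, \eqref{noise} and \eqref{MDP}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Finally, we show that neither the index condition nor the stability estimate can be omitted. One surplus measurement already rules out polynomial bounds, even under Lipschitz stability. The proof is the hidden bump argument of Nemirovsky--Yudin~\cite{NY}.

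\begin{theorem}\label{thm:lower}
Let $U=B(0,4)\subset\R^n$ and $y=(0,1)\in\R^n\times\R$. There are smooth maps $F_b:U\to\R^{n+1}$, indexed by $b\in B(0,1)$, with the following properties.
\begin{enumerate}
\item $F_b(b)=y$, and $F_b$ satisfies Assumption~\ref{asm:op}~(a) and (b) with $\theta=1$ and a constant $K$ depending only on $m$. Every $x$ with $|F_b(x)-y|\le|F_b(0)-y|$ lies in $B(0,3)$.
\item Consider any randomized algorithm that evaluates the operator and any of its derivatives at $k$ adaptively chosen points. For some $b$, its output $\widehat x$ for the operator $F_b$ satisfies $|\widehat x-b|\le1/4$ with probability at most $(k+1)4^{-n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a smooth function $\chi_0:\R\to[0,1]$ with $\chi_0(0)=1$ that vanishes on $[1/16,\infty)$. Put $\chi_b(x)=\chi_0(|x-b|^2)$ and
\[
F_b(x)=(x-\chi_b(x)b,\ \chi_b(x)).
\]
Then $F_b(b)=y$, and the derivatives of $F_b$ are bounded independently of $n$ and $b$. The linear map $(z,t)\mapsto z+tb$ is a left inverse of $F_b$ with norm at most $\sqrt2$. This gives \eqref{Holder}. Since $|F_b(0)-y|\le1$, it also gives the last claim in (a).

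For (b), fix the random choices of the algorithm and run it on the map $x\mapsto(x,0)$. Its queries and its output are $k+1$ points that do not depend on $b$. If $b$ is farther than $1/4$ from all of them, then the run on $F_b$ is the same and $|\widehat x-b|>1/4$. The remaining points $b$ fill at most a fraction $(k+1)4^{-n}$ of $B(0,1)$. Averaging over $b$ and the random choices proves (b).
\end{proof}

\begin{remark}
Uniqueness without a quantitative estimate does not make the paths short. We adapt Nesterov's Chebyshev--Rosenbrock example, see Jarre~\cite{Jarre}. Writing $x=(v_1,\dots,v_n)$, let
\[
F(x)=(v_1,\ v_2-2\cos\pi v_1,\ \dots,\ v_n-2\cos\pi v_{n-1}).
\]
This is a diffeomorphism of $\R^n$ whose derivatives are bounded independently of $n$. Take $x_0=(-1,-2,2,\dots,2)$ and $\overline y=(2,0,\dots,0)$. Then $F(x_0)=(-1,0,\dots,0)$ and $F'(x_0)=I$. So all assumptions except \eqref{Holder} hold on $U=\R^n$ with $K$ independent of $n$.

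Let $|\xi|\le1$ and $y=\overline y+\xi$. On the path $F(x(t))=F(x_0)+t(y-F(x_0))$, the coordinate $v_1$ crosses $[-1,1]$, and $|v_j-2\cos\pi v_{j-1}|\le1$ for $j\ge2$. Thus, $v_j\le-1$ when $v_{j-1}=\pm1$, and $v_j\ge1$ when $v_{j-1}=0$. Each crossing of $[-1,1]$ by $v_{j-1}$ forces two crossings by $v_j$. Hence, the path has length at least $2^n$ for every such $\xi$.
\end{remark}

\end{document}
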